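\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\D}{\mathscr D}
\newcommand{\T}{^{\rm T}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\sgn}{sgn}

\title{Fractional order adaptive backstepping under saturation and dead zone:
counterexamples and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheng, Wei, Cheng and Wang assert that their adaptive backstepping controller
keeps all signals bounded and achieves asymptotic tracking for incommensurate
fractional order systems with saturation and dead zone. This paper shows that
the assertion is false, so it cannot be proved at full strength. Saturation can
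defeat every controller. Even with an actuator that never saturates and an
arbitrarily small disturbance, their controller can fail to track, and for some
orders of the update laws an estimate can diverge. A corrected theorem for the
same controller, orders and gains is derived from one integral inequality. Along
every global solution the compensated errors tend to zero in mean square at an
explicit rate, and the tracking error tends to zero in mean square if the
saturation excess does. The compensated errors and the estimates are bounded when
all orders are equal. Pointwise tracking is recovered under update laws of order
one, zero initial compensated errors, bounded regressors and a vanishing
saturation excess. An unknown input coefficient is covered provided the estimate
of its inverse stays away from zero. The positive results assume that a closed
loop solution exists.
\end{abstract}

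\section{Introduction}\label{sec:1}

An actuator has a limited range, and it often ignores small commands. A dead zone
costs only a bounded input error, which a controller can treat as a disturbance.
Saturation is more serious, since it limits which motions are possible at all.
For integer order plants, Zhou and Wen \cite{ZW} combine backstepping with an
auxiliary system driven by the saturation excess, and they bound the tracking
error in terms of that excess. Wen, Zhou, Liu and Su \cite{WZLS} give a robust
design that also allows disturbances.

Sheng, Wei, Cheng and Wang \cite{S} carry the auxiliary system over to
incommensurate fractional order systems (FOS). Their main result,
\cite[Theorem 1]{S}, makes two assertions about the resulting fractional order
adaptive backstepping control (FOABC):
\begin{itemize}
\item[(A)] all closed loop signals are globally uniformly bounded;
\item[(B)] the tracking error $y(t)-r(t)$ tends to zero.
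\end{itemize}
Their Theorem 2 asserts the same for an unknown input coefficient. The argument
converts each error equation into a frequency distributed model, builds a Lyapunov
function in $n$ steps, and appeals to LaSalle's principle.

Other tools are available. Alikhanov \cite{Al} and Aguila-Camacho, Duarte-Mermoud
and Gallegos \cite{ADG} bound the Caputo derivative of a square, and Tuan and
Trinh \cite{TT} relax the smoothness this requires. Aguila-Camacho and
Duarte-Mermoud \cite{AD} obtain boundedness and convergence in the mean for
fractional adaptive error models. Together with Gallegos they also treat mixed
orders \cite{AGD,GAD}. These are the closest precedents for the positive results
below. Pointwise convergence is more delicate, as Gallegos et al.\ \cite{GDAC}
show in their study of fractional Barbalat lemmas. Li, Wen and Zou
\cite[Lemma 5]{LWZ} infer it from uniform continuity and a bounded fractional
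integral, but Example \ref{ex:2} below shows that this inference fails. The
Lyapunov theorem recently proved by Shi and Zhou \cite{SZ} needs a single order
and dissipation in the whole state, which the controller of \cite{S} does not
provide. Three points therefore need attention.
\begin{itemize}
\item The argument of \cite{S} concerns errors from which the auxiliary state has
been subtracted. It gives no control of that state.
\item Its Lyapunov function is infinite unless all initial errors vanish,
including the errors of the estimates.
\item A fractional update law forgets, so an error that has been removed can
return.
\end{itemize}

This paper does not prove (A) and (B) as stated, because both are false. It does
three things instead. First, it gives explicit counterexamples for every state
dimension and all plant orders. In two of them saturation is never reached.
Second, it proves one inequality valid along every solution of the unchanged
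controller. This yields mean square convergence of the compensated errors along
global solutions and, for equal orders, boundedness of these errors and of the
estimates. Third, it recovers (B) along global solutions when the update laws have
order one, the compensated errors start at zero, the regressors stay bounded and
the saturation excess tends to zero. No lemma of \cite{S} is used.

Section \ref{sec:2} fixes the setting and gives two lemmas. Section \ref{sec:3}
proves the corrected results, first for a known and then for an unknown input
coefficient. Section \ref{sec:4} contains the counterexamples, and Section
\ref{sec:5} concludes.

\section{Preliminaries}\label{sec:2}

The plant of \cite{S} is
\begin{equation}\label{plant}
\left\{\begin{aligned}
\D^{\alpha_i}x_i&=d_ix_{i+1}+\psi_i+\varphi_i\T\theta,\qquad i=1,\dots,n-1,\\
\D^{\alpha_n}x_n&=b\,u(v)+\psi_n+\varphi_n\T\theta+d,\qquad y=x_1 .
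\end{aligned}\right.
\end{equation}
Here $0<\alpha_i<1$, the constants $d_i$ and $b$ are nonzero,
$\theta\in\mathbb R^q$ is unknown, and $d$ is bounded and measurable. The known
functions $\psi_i$ and regressors $\varphi_i$ depend continuously on
$x_1,\dots,x_i$. Let $[z]_A^B$ denote the point of $[A,B]$ nearest to $z$. The
actuator is
\begin{equation}\label{act}
w=[v]_{w_m}^{w_M},\qquad u(v)=m\bigl(w-[w]_{b_l}^{b_r}\bigr),
\end{equation}
where $m>0$ and $w_m<b_l\le0\le b_r<w_M$. Thus $|u(v)|\le m|v|$ and
$u\ge U_{low}:=m(w_m-b_l)$. We call $\Delta w=w-v$ the \emph{saturation excess}.

For $a>0$ let
\[
I^ag(t)=\frac1{\Gamma(a)}\int_0^t(t-s)^{a-1}g(s)\dd s ,
\]
and let $I^0$ be the identity. These operators preserve inequalities, and they
satisfy $I^aI^{a'}=I^{a+a'}$ and $I^a1=t^a/\Gamma(1+a)$. For $0<a\le1$ and
$|g|\le M$, integrating the difference of the kernels gives
\begin{equation}\label{holder}
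|I^ag(t')-I^ag(t)|\le 2M|t'-t|^a/\Gamma(1+a).
\end{equation}
The Caputo equation $\D^af=g$ is understood in integral form: $f$ is continuous,
$g$ is locally integrable, and $f=f(0)+I^ag$ almost everywhere. If $g$ is locally
bounded, equality holds everywhere by \eqref{holder}.

For the reference signal put $r_1=r$ and $r_{i+1}=\D^{\alpha_i}r_i$. In \cite{S}
the signal $r_{i+1}$ is written $\D^{\alpha_1+\dots+\alpha_i}r$, and this
composition rule is used. Finally,
\[
\|f\|_t=\Bigl(\frac1t\int_0^t|f(s)|^2\dd s\Bigr)^{1/2},
\]
and $f$ tends to zero \emph{in mean square} if $\|f\|_t\to0$ as $t\to\infty$.

The first lemma is the integral form of the inequality in \cite{Al,ADG,TT}. We
include a proof because $g$ may be discontinuous here.

\begin{lemma}\label{lem:1}
Let $0<a\le1$, let $g$ be measurable and locally bounded, and let $f=f(0)+I^ag$.
Then
\[
\tfrac12f(t)^2-\tfrac12f(0)^2\le I^a(fg)(t).
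\]
\end{lemma}

\begin{proof}
For $a=1$ this is an equality. Let $a<1$, and suppose first that $g$ is smooth and
vanishes near $0$. Then $f$ is smooth and $g=I^{1-a}f'$. Fix $t>0$ and put
$Q(s)=(f(t)-f(s))^2$, which is $O((t-s)^2)$. Integration by parts gives
\begin{align*}
\Gamma(1-a)\bigl[2fg-I^{1-a}(f^2)'\bigr](t)
&=-\int_0^t(t-s)^{-a}Q'(s)\dd s\\
&=t^{-a}Q(0)+a\int_0^t(t-s)^{-a-1}Q(s)\dd s\ \ge0 .
\end{align*}
Applying $I^a$ proves the claim. A general $g$ is, on $[0,t]$, the almost
everywhere limit of a uniformly bounded sequence of such functions. Dominated
convergence applies first to $f$ and then to $I^a(fg)$.
\end{proof}

The second lemma records the classical solution of the scalar linear equation.

\begin{lemma}[see {\cite[Chapter 7]{Di}} and \cite{Po}]\label{lem:2}
Let $0<a<1$ and $c>0$. Put $E(t)=\sum_{j\ge0}(-ct^a)^j/\Gamma(1+aj)$ and
$G=-E'/c$. Then $E$ decreases from $1$ to $0$, and $G$ is positive and decreasing
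with $\int_0^\infty G=1/c$. For continuous $f$ and locally integrable $g$, the
equation $\D^af=-cf+g$ is equivalent to $f=f(0)E+G*g$.
\end{lemma}

\begin{remark}\label{rem:1}
Three consequences will be used. If $g$ is bounded, so is $f$. If $g\to0$, then
$f\to0$, because for $t>t_0$
\[
|G*g|(t)\le G(t-t_0)\int_0^{t_0}|g|+\frac1c\sup_{s\ge t_0}|g(s)|.
\]
Finally, Young's convolution inequality gives
$\|f\|_t\le|f(0)|\,\|E\|_t+\|g\|_t/c$.
\end{remark}

\section{Main Results}\label{sec:3}

\subsection{Model transformation and input decomposition}

Both reductions are those of \cite{S}. Multiply $x_i,\psi_i,\varphi_i$ by
$d_1\cdots d_{i-1}$, and $b,d$ by $d_1\cdots d_{n-1}$. This leaves $y$ unchanged
and makes every $d_i$ equal to $1$. We keep the same letters for the scaled
quantities. By \eqref{act},
\[
b\,u(v)+d=\bar bw+\bar d,\qquad \bar b=bm,\qquad
|\bar d|\le\bar D:=\sup|d|+|\bar b|\max(b_r,-b_l).
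\]

\subsection{FOABC with known $\bar b$}

Put $\tau_0=0$ and $\lambda_{n+1}=\bar b\Delta w$. The controller of
\cite[Theorem 1]{S} is, for $i=1,\dots,n$,
\begin{equation}\label{ctrl}
\left\{\begin{aligned}
\D^{\alpha_i}\lambda_i&=\lambda_{i+1}-c_i\lambda_i,\\
\varepsilon_i&=x_i-r_i-\tau_{i-1}-\lambda_i,\\
\tau_i&=-c_i(x_i-r_i-\tau_{i-1})+\D^{\alpha_i}\tau_{i-1}-\psi_i-\varphi_i\T\hat\theta,\\
\D^\beta\hat\theta&=\Lambda\textstyle\sum_{j=1}^n\varepsilon_j\varphi_j,\qquad
\D^\rho\hat D=\xi|\varepsilon_n|,\\
v&=\bar v/\bar b,\qquad \bar v=\tau_n+r_{n+1}-\hat D\sgn(\varepsilon_n).
\end{aligned}\right.
\end{equation}
The matrix $\Lambda$ is symmetric positive definite and $\xi>0$. The gain
condition of \cite{S} is
\[
\kappa:=\min\{c_1-\tfrac12,\ c_2-1,\ \dots,\ c_{n-1}-1,\ c_n-\tfrac12\}>0 .
\]
We allow $0<\beta,\rho\le1$, which includes the range $0<\beta,\rho<1$ of
\cite{S}. Where $\varepsilon_n=0$, the term $\sgn(\varepsilon_n)$ may take any
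values in $[-1,1]$, measurably in time, so sliding motions are included. We call
$\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ the \emph{compensated errors}.

A \emph{solution} on $[0,T)$ is a family of signals satisfying \eqref{plant} and
\eqref{ctrl}, in which every derivative that appears exists in the sense of
Section \ref{sec:2}. It is \emph{global} if $T=\infty$. Existence is taken for
granted in \cite{S}, and it is a hypothesis throughout this section.

Let $\tilde\theta=\theta-\hat\theta$ and $\tilde D=\bar D-\hat D$. To each error
attach an energy $W_k$ and an order $a_k$, where $k\in\{1,\dots,n,\theta,D\}$:
\[
W_i=\tfrac12\varepsilon_i^2,\quad a_i=\alpha_i;\qquad
W_\theta=\tfrac12\tilde\theta\T\Lambda^{-1}\tilde\theta,\quad a_\theta=\beta;\qquad
W_D=\tfrac1{2\xi}\tilde D^2,\quad a_D=\rho .
\]

\begin{theorem}\label{thm:1}
Every solution satisfies, for all $\sigma\ge\max_ka_k$ and $0<t<T$,
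\begin{equation}\label{main}
\sum_kI^{\sigma-a_k}W_k(t)+\kappa\,I^\sigma|\varepsilon|^2(t)
\le\sum_k\frac{W_k(0)\,t^{\sigma-a_k}}{\Gamma(1+\sigma-a_k)} .
\end{equation}
Moreover, the following statements hold.
\begin{itemize}
\item[\rm(i)] $\displaystyle\|\varepsilon\|_t^2\le
\frac1\kappa\sum_k\frac{W_k(0)}{\Gamma(2-a_k)}\,t^{-a_k}$.
\item[\rm(ii)] $\displaystyle\|y-r\|_t\le\|\varepsilon\|_t
+\frac{\|\bar b\Delta w\|_t}{c_1\cdots c_n}+\ell(t)$, where $\ell(t)\to0$, and
$\ell=0$ if $\lambda(0)=0$. Along a global solution, $y-r$ tends to zero in mean
square if and only if $\lambda_1$ does. This is the case whenever $\Delta w$ tends
to zero in mean square.
\item[\rm(iii)] If all orders $a_k$ are equal, then
$\sum_kW_k(t)\le\sum_kW_k(0)$, so $\varepsilon$ and the estimates are bounded. If
instead $\varepsilon(0)=0$ and the update laws have a common order at least
$\max_i\alpha_i$, then the sum of the energies of the estimates never exceeds its
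initial value.
\end{itemize}
\end{theorem}

\begin{proof}
Substituting \eqref{ctrl} into \eqref{plant} gives
\begin{equation}\label{err}
\D^{\alpha_i}\varepsilon_i=-c_i\varepsilon_i+\varepsilon_{i+1}+\varphi_i\T\tilde\theta,
\qquad i=1,\dots,n,
\end{equation}
with the abbreviation $\varepsilon_{n+1}=\bar d-\hat D\sgn(\varepsilon_n)$. For
$i<n$ this uses $x_{i+1}-r_{i+1}-\lambda_{i+1}=\varepsilon_{i+1}+\tau_i$, and for
$i=n$ it uses $\bar bw-\lambda_{n+1}=\bar v$.

The right sides of \eqref{err} and of the update laws are locally bounded. Lemma
\ref{lem:1}, applied to $\varepsilon_i$, to $\tilde D$ and to the components of
$\Lambda^{-1/2}\tilde\theta$, therefore gives
\begin{equation}\label{each}
W_k-W_k(0)\le I^{a_k}P_k ,
\end{equation}
where $P_i=\varepsilon_i\D^{\alpha_i}\varepsilon_i$,
$P_\theta=-\tilde\theta\T\sum_j\varepsilon_j\varphi_j$ and
$P_D=-\tilde D|\varepsilon_n|$. In the sum of the $P_k$ the estimates cancel:
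\begin{equation}\label{sum}
\sum_kP_k=-\sum_{i=1}^nc_i\varepsilon_i^2+\sum_{i=1}^{n-1}\varepsilon_i\varepsilon_{i+1}
+\bar d\varepsilon_n-\bar D|\varepsilon_n|\le-\kappa|\varepsilon|^2 .
\end{equation}
Apply $I^{\sigma-a_k}$ to \eqref{each} and add over $k$. The right side becomes
$I^\sigma\sum_kP_k$, and \eqref{main} follows.

Every term on the left of \eqref{main} is nonnegative. Taking $\sigma=1$ gives
(i), and taking $\sigma=\max_ka_k$ gives (iii). For (ii), note that
$y-r=\varepsilon_1+\lambda_1$. Apply the last inequality of Remark \ref{rem:1} to
$\lambda_1,\dots,\lambda_n$ in turn. With $E_i$ the function of Lemma \ref{lem:2}
for $(\alpha_i,c_i)$, this gives
\[
\|\lambda_1\|_t\le\frac{\|\lambda_{n+1}\|_t}{c_1\cdots c_n}+\ell(t),\qquad
\ell(t)=\sum_{i=1}^n\frac{|\lambda_i(0)|\,\|E_i\|_t}{c_1\cdots c_{i-1}}\to0 .
\]
Together with (i), this proves (ii).
\end{proof}

Pointwise convergence follows when the right side of \eqref{main} is bounded for
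$\sigma=1$. This can be arranged by taking $\beta=\rho=1$ and starting the
auxiliary system at $\lambda_i(0)=x_i(0)-r_i(0)-\tau_{i-1}(0)$, so that
$\varepsilon(0)=0$. The value $\lambda(0)$ is left free in \cite{S}, and the choice
imitates trajectory initialization in classical backstepping \cite{KKK}.

\begin{corollary}\label{cor:1}
Let $\beta=\rho=1$ and $\varepsilon(0)=0$. Consider a global solution along which
the regressors $\varphi_i$ are bounded, as they are if $x$ is bounded. Then
$\varepsilon$ and the estimates are bounded, and $\varepsilon(t)\to0$. Hence
$y-r\to0$ if and only if $\lambda_1\to0$, and this is the case whenever
$\Delta w\to0$. If $\Delta w$ is bounded, so are $\lambda$ and $v$.
\end{corollary}

\begin{proof}
By \eqref{main} with $\sigma=1$, the estimates are bounded and
$\int_0^\infty|\varepsilon|^2<\infty$. Thus $\varepsilon_{n+1}$ and all
$\varphi_i\T\tilde\theta$ are bounded. By \eqref{err} and Remark \ref{rem:1}, so
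are $\varepsilon_n,\dots,\varepsilon_1$ in turn, and then so is each
$\D^{\alpha_i}\varepsilon_i$. By \eqref{holder}, $|\varepsilon|^2$ is uniformly
continuous. A uniformly continuous integrable function on $[0,\infty)$ tends to
zero (Barbalat's lemma, see \cite{FW}). The remaining statements follow from
$y-r=\varepsilon_1+\lambda_1$, from $v=w-\Delta w$, and from Remark \ref{rem:1}
applied to $\lambda_n,\dots,\lambda_1$.
\end{proof}

\subsection{FOABC with unknown $\bar b$}

In \cite[Theorem 2]{S} only $\sgn(\bar b)$ is known, and $p=1/\bar b$ is estimated
by $\hat p$. The controller \eqref{ctrl} is changed by setting
\begin{equation}\label{ctrl2}
v=\hat p\,\bar v,\qquad \lambda_{n+1}=\Delta w/\hat p,\qquad
\D^\gamma\hat p=-\eta\sgn(\bar b)\,\varepsilon_n\bar w,\qquad \bar w=w/\hat p,
\end{equation}
where $\eta>0$ and $0<\gamma\le1$. Put $\tilde p=p-\hat p$, and add the energy
$W_p=|\bar b|\tilde p^2/(2\eta)$ with order $a_p=\gamma$ to the list.

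\begin{theorem}\label{thm:2}
Theorem \ref{thm:1} holds for every solution with \eqref{ctrl2} along which
$\hat p$ does not vanish, with $\Delta w/\hat p$ in place of $\bar b\Delta w$ and
of $\Delta w$ in {\rm(ii)}. Corollary \ref{cor:1} holds if, in addition to its
hypotheses, $\gamma=1$ and $1/\hat p$ is bounded.
\end{theorem}

\begin{proof}
Now $\bar bw-\lambda_{n+1}=\bar v-\bar b\tilde p\bar w$, so $\varepsilon_{n+1}$ in
\eqref{err} gains the locally bounded term $-\bar b\tilde p\bar w$. Lemma
\ref{lem:1} gives \eqref{each} for $W_p$ with
$P_p=\bar b\tilde p\bar w\varepsilon_n$. This cancels the new term in $P_n$, so
\eqref{sum} and the rest of the proof of Theorem \ref{thm:1} are unchanged. If
$1/\hat p$ is bounded, then $\bar w$ is bounded and $|\lambda_{n+1}|$ is at most a
constant times $|\Delta w|$. The proof of Corollary \ref{cor:1} then applies as
written.
\end{proof}

\begin{remark}
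The relation to earlier arguments is as follows.
\begin{itemize}
\item The error equations and the cancellation \eqref{sum} come from \cite{S}.
Reading convergence in the mean from an integrated quadratic inequality, also for
unequal orders, follows the approach of \cite{AD,AGD,GAD}. The form of the bound
in (ii) follows \cite{ZW}.
\item The single step from \eqref{each} to \eqref{main} replaces the frequency
distributed models, the $n$ Lyapunov functions and the invariance principle of
\cite{S}.
\item The Lyapunov function of \cite{S} is a sum of terms
$\int_0^\infty\mu_a(\omega)z(\omega,t)^2\dd\omega$, with
$\mu_a(\omega)=\omega^{-a}\sin(a\pi)/\pi$ and $a<1$. To represent a Caputo signal
$f$, the free response $\int_0^\infty\mu_ae^{-\omega t}z(\omega,0)\dd\omega$ must
equal $f(0)$ for all $t>0$. The Cauchy--Schwarz inequality then gives
\[
f(0)^2\le\frac{(2t)^{a-1}}{\Gamma(a)}\int_0^\infty\mu_a(\omega)z(\omega,0)^2\dd\omega .
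\]
Letting $t\to\infty$ shows that the integral is infinite unless $f(0)=0$. Thus
that argument requires $\hat\theta(0)=\theta$ and $\hat D(0)=\bar D$. Infinite
energy is a known difficulty in fractional Lyapunov theory \cite{LZCPZ}.
\end{itemize}
\end{remark}

\section{Counterexample Study}\label{sec:4}

The examples are exact and need no simulation. In all of them the dimension $n$,
the orders $\alpha_i\in(0,1)$, the admissible gains and the limits
$w_m,b_l,b_r,w_M$ are arbitrary. We take $d_i=b=m=q=1$, $\theta=0$, $r=0$ and
$x(0)=0$, so the assumptions of \cite{S} are met.

\begin{example}[Saturation defeats every controller]\label{ex:1}
Let $\psi_i=\varphi_i=0$ and $d\equiv1-U_{low}$. Then $u+d\ge1$ for every command
$v$. With $A=\alpha_1+\dots+\alpha_n$,
\[
y=I^A(u+d)\ge t^A/\Gamma(1+A)\to\infty .
\]
Both (A) and (B) fail. This refutes Theorems 1 and 2 and Corollaries 1 and 2 of
\cite{S}.
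\end{example}

One might hope to save the assertions by assuming that the actuator is strong
enough. The next two examples exclude this for the controller \eqref{ctrl}. They
use the stable plant
\begin{equation}\label{test}
\psi_i=-c_ix_i\ \ (i\le n),\qquad\varphi_i=0\ \ (i<n),\qquad
\varphi_n=\nu x_n,\quad\nu\in\{0,1\},
\end{equation}
with $\lambda(0)=0$ and $\hat\theta(0)=\hat D(0)=0$. For this plant \eqref{ctrl}
gives $\tau_1=\dots=\tau_{n-1}=0$ and
\[
v=-\nu x_n\hat\theta-\hat D\sgn(\varepsilon_n).
\]
The idea is to prescribe $x_n$ and solve for the disturbance.

\begin{lemma}\label{lem:3}
Let $h$ be bounded and Lipschitz on $[0,\infty)$, with $h(0)=0$ and $h(t)>0$ for
$t>0$. Suppose that $I^\rho h$ and $\nu hI^\beta(h^2)$ are bounded. For every
small $\delta>0$ there is a continuous disturbance with $\sup|d|=O(\delta)$ for
which the closed loop with \eqref{test} has a global solution satisfying
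\begin{equation}\label{sol}
\Delta w=0,\quad\lambda=0,\quad x_n=\delta h,\quad
\hat D=\xi\delta I^\rho h,\quad\hat\theta=\nu\Lambda\delta^2I^\beta(h^2).
\end{equation}
Along this solution $x$ and $v$ are bounded.
\end{lemma}

\begin{proof}
Define $\lambda,x_n,\hat D,\hat\theta$ by \eqref{sol}. For $i=n-1,\dots,1$ put
$x_i=G_i*x_{i+1}$, where $G_i$ is the kernel of Lemma \ref{lem:2} for
$(\alpha_i,c_i)$. Then $x$ is bounded, $\varepsilon=x$, and the update laws and the
first $n-1$ plant equations hold.

The command $v=-\nu x_n\hat\theta-\hat D$ is continuous and uniformly $O(\delta)$.
For small $\delta$ it stays in $(w_m,w_M)$, so $\Delta w=0$ and $\lambda=0$ solves
the auxiliary system. The last plant equation holds if we set
\[
d=\delta(\D^{\alpha_n}h+c_nh)-u(v).
\]
Here $\D^{\alpha_n}h=I^{1-\alpha_n}h'$ is continuous. It is also bounded: the part
of the integral with $t-s\le1$ is controlled by $\sup|h'|$, and an integration by
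parts controls the rest by $\sup|h|$. Since $|u(v)|\le|v|$, we obtain
$\sup|d|=O(\delta)$.
\end{proof}

\begin{example}[Tracking fails without saturation]\label{ex:2}
Let $\nu=0$ and $0<\rho<1$, with $\beta$ arbitrary. Put $\zeta=1/(1-\rho)$,
$t_k=2k^\zeta$ and
\[
h(t)=te^{-t}+\sum_{k\ge1}\chi(t-t_k),\qquad\chi(t)=\max(0,1-|t-1|).
\]
The $k$th pulse has area $1$ and is supported in
$[t_k,t_k+2]\subset[t_k,t_{k+1}]$. Hence $h$ is bounded and Lipschitz.

We check that $I^\rho h$ is bounded. The term $te^{-t}$ is bounded and integrable,
so its contribution is bounded. Let $t_K\le t<t_{K+1}$. Pulses $K-1$ and $K$
contribute at most $2^\rho/\Gamma(1+\rho)$ each. Since
$t_K-t_j\ge K^{\zeta-1}(K-j)$ and $(\zeta-1)(1-\rho)=\rho$, the earlier pulses
contribute at most
\[
\frac1{\Gamma(\rho)}\sum_{j=2}^{K-1}(t_K-t_j)^{\rho-1}
\le\frac{K^{-\rho}}{\Gamma(\rho)}\sum_{j=1}^{K}j^{\rho-1}
\le\frac1{\Gamma(1+\rho)} .
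\]
So Lemma \ref{lem:3} applies, and all signals of its solution are bounded.

Put $\chi_1=G_1*\dots*G_{n-1}*\chi$, with $\chi_1=\chi$ if $n=1$. The kernels are
positive, so $\chi_1>0$ on $(0,2)$ and
\[
y(t_k+s)\ge\delta\chi_1(s)\qquad(0\le s\le2,\ k\ge1).
\]
In particular $y(t_k+1)\ge\delta\chi_1(1)>0$ for every $k$. Thus (B) fails, even
when all orders are equal. The function $h$ is itself uniformly continuous, has a
bounded fractional integral and does not tend to zero. The failure of Barbalat's
lemma for fractional integrals is known \cite{GDAC}; the point here is that it
occurs in this closed loop.

The example also tests the results of Section \ref{sec:3}. The number of pulses up
to time $t$ is asymptotic to $(t/2)^{1-\rho}$, so
$\liminf_{t\to\infty}t^\rho\|y\|_t^2>0$. Only $W_D(0)$ is nonzero, so Theorem
\ref{thm:1}(i) gives $\|y\|_t^2=O(t^{-\rho})$, and this exponent is attained. With
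$\beta=1$, the solution meets every hypothesis of Corollary \ref{cor:1} except
$\rho=1$, which therefore cannot be dropped.

For comparison, take $\beta=\rho=1$ on the same plant. Theorem \ref{thm:1}(iii)
gives $|\tilde D|\le\bar D$, so $|v|\le2\bar D$. If $2\bar D\le\min(w_M,-w_m)$,
the actuator never saturates, and Corollary \ref{cor:1} gives $y\to0$ along every
global solution.
\end{example}

\begin{example}[An estimate diverges without saturation]\label{ex:3}
Let $\nu=1$ and $2\rho<\beta\le3\rho$ with $\beta<1$, for instance $\rho=1/4$ and
$\beta=3/4$. Take $h(t)=\min(t,t^{-\rho})$. Since $h\le t^{-\rho}$ and $2\rho<1$,
\[
I^\rho h\le\Gamma(1-\rho),\qquad
I^\beta(h^2)\le\frac{\Gamma(1-2\rho)}{\Gamma(1+\beta-2\rho)}\,t^{\beta-2\rho}.
\]
As $2\rho<\beta\le3\rho$, the product $hI^\beta(h^2)$ is bounded, and Lemma
\ref{lem:3} applies. For $t\ge2$ we have $h^2\ge t^{-2\rho}$ on $[t/2,t]$. Hence
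\[
\hat\theta(t)\ge\frac{\Lambda\delta^2}{2^\beta\,\Gamma(1+\beta)}\,t^{\beta-2\rho}\to\infty .
\]
Thus (A) fails, although the state, the command and the disturbance are uniformly
as small as we please. Some restriction on the orders is therefore needed in
Theorem \ref{thm:1}(iii).
\end{example}

\section{Conclusions}\label{sec:5}

The main theorem of \cite{S} is false, and each of its two assertions can fail
even when saturation is never reached. What the controller does guarantee, for all
admissible orders and gains and along every solution, is the inequality
\eqref{main}. Its proof needs one quadratic estimate and one summation. It gives
mean square convergence of the compensated errors along global solutions, and
boundedness of these errors and of the estimates for equal orders. Pointwise
tracking holds under the hypotheses of Corollary \ref{cor:1} when the saturation
excess tends to zero. These statements are weaker than (A) and (B). Existence of
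solutions for general plants, and general conditions on the data that make the
saturation excess vanish, are not established here.

\begin{thebibliography}{99}
\bibitem{S} D. Sheng, Y. Wei, S. Cheng, Y. Wang, Adaptive backstepping control for
FOS with nonsmooth nonlinearities, arXiv:1901.05588 (2019).

\bibitem{ZW} J. Zhou, C. Wen, \emph{Adaptive Backstepping Control of Uncertain
Systems: Nonsmooth Nonlinearities, Interactions or Time-Variations}, Springer,
2008.

\bibitem{WZLS} C. Wen, J. Zhou, Z. Liu, H. Su, Robust adaptive control of
uncertain nonlinear systems in the presence of input saturation and external
disturbance, \emph{IEEE Trans. Automat. Control} 56 (2011) 1672--1678.

\bibitem{Al} A. A. Alikhanov, A priori estimates for solutions of boundary value
problems for fractional-order equations, \emph{Differ. Equ.} 46 (2010) 660--666.

\bibitem{ADG} N. Aguila-Camacho, M. A. Duarte-Mermoud, J. A. Gallegos, Lyapunov
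functions for fractional order systems, \emph{Commun. Nonlinear Sci. Numer.
Simul.} 19 (2014) 2951--2957.

\bibitem{TT} H. T. Tuan, H. Trinh, Stability of fractional-order nonlinear systems
by Lyapunov direct method, \emph{IET Control Theory Appl.} 12 (2018) 2417--2422.

\bibitem{AD} N. Aguila-Camacho, M. A. Duarte-Mermoud, Boundedness of the solutions
for certain classes of fractional differential equations with application to
adaptive systems, \emph{ISA Trans.} 60 (2016) 82--88.

\bibitem{AGD} N. Aguila-Camacho, J. A. Gallegos, M. A. Duarte-Mermoud, Analysis of
fractional order error models in adaptive systems: mixed order cases,
\emph{Fract. Calc. Appl. Anal.} 22 (2019).

\bibitem{GAD} J. A. Gallegos, N. Aguila-Camacho, M. A. Duarte-Mermoud, Smooth
solutions to mixed-order fractional differential systems with applications to
stability analysis, \emph{J. Integral Equations Appl.} 31 (2019) 59--84.

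\bibitem{GDAC} J. A. Gallegos, M. A. Duarte-Mermoud, N. Aguila-Camacho,
R. Castro-Linares, On fractional extensions of Barbalat Lemma, \emph{Systems
Control Lett.} 84 (2015) 7--12.

\bibitem{LWZ} X. Li, C. Wen, Y. Zou, Adaptive backstepping control for
fractional-order nonlinear systems with external disturbance and uncertain
parameters using smooth control, arXiv:2002.00162 (2020).

\bibitem{SZ} Z. Shi, H.-C. Zhou, A weakly singular Volterra integral equation and
the fractional Lyapunov asymptotic stability theorem, arXiv:2611.25694 (2026).

\bibitem{Di} K. Diethelm, \emph{The Analysis of Fractional Differential
Equations}, Lecture Notes in Mathematics 2004, Springer, 2010.

\bibitem{Po} H. Pollard, The completely monotonic character of the Mittag-Leffler
function $E_a(-x)$, \emph{Bull. Amer. Math. Soc.} 54 (1948) 1115--1116.

\bibitem{KKK} M. Krsti\'c, I. Kanellakopoulos, P. Kokotovi\'c, \emph{Nonlinear and
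Adaptive Control Design}, Wiley, 1995.

\bibitem{FW} B. Farkas, S.-A. Wegner, Variations on Barb\u{a}lat's lemma,
arXiv:1411.1611.

\bibitem{LZCPZ} Y. Li, D. Zhao, Y. Chen, I. Podlubny, C. Zhang, Finite energy
Lyapunov function candidate for fractional order general nonlinear systems,
\emph{Commun. Nonlinear Sci. Numer. Simul.} (2019) 104886.
\end{thebibliography}

\end{document}
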